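# Dimension-Free Pointwise Estimation of Spherically Band-Limited Densities via a Bessel Integral Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the densities on $\mathbb R^d$ whose characteristic function vanishes outside a known ball or ellipsoid, and let $H$ be the largest value that such a density can take. For these densities we prove an alternative to the Fourier integral theorem, with an explicit Bessel kernel bounded by $3H$ in every dimension. Its Monte Carlo estimator is unbiased and has variance at most $9H^2/n$. The minimax mean squared error at a point is $(2+o(1))H^2/n$ as $n$ and $d$ tend to infinity at arbitrary relative speeds. Fourier and Gaussian kernel estimators, with any deterministic tuning, need exponentially many observations to bring their root mean squared error below $H/2$. The assumption on the spectrum matters. At a fixed small accuracy relative to the largest value in the class, the optimal sample size is $\exp(\Theta(d^{1/4}))$ when the ball is replaced by a cube, and $\exp(\Theta(d))$ for a supersmooth class of order $\alpha\le2$.

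## 1 Introduction

The Fourier kernel is known to estimate very smooth densities at or near the parametric rate; see Davis (1977), Ibragimov and Khasminskii (1982), Chacón et al. (2007) and Kim and Guntuboyina (2022). Ho and Walker (2020) build a general method of multivariate smoothing on it. They treat the Fourier integral theorem as an expectation, which gives the Monte Carlo estimator

$$\widehat f_{n,R}(x)=\frac1{n\pi^d}\sum_{i=1}^n\prod_{j=1}^d\frac{\sin(R(x_j-X_{ij}))}{x_j-X_{ij}}.\tag{1}$$

For supersmooth densities their mean squared error bound is $1/n$ up to logarithmic factors. When the characteristic function vanishes outside $[-R,R]^d$, the estimator is unbiased. Ho and Walker (2021) study other integral theorems with product kernels.

These results suggest that enough smoothness removes the curse of dimensionality, but they all hold $d$ fixed. Work that tracks the dimension is less encouraging. Under finite smoothness, $d$ can grow only very slowly with $n$ (McDonald, 2017). Biroli and Mézard (2024) analyse kernel estimators with $n$ exponential in $d$. For band-limited maximum likelihood, Agarwal and Agarwal (2026) report a $1/n$ rate whose constant grows geometrically in $d$.

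We ask whether an integral theorem can have a Monte Carlo error that does not deteriorate with the dimension. For spherical spectra it can. With $J_\nu$ and $Y_\nu$ the Bessel functions and $B$ the closed unit ball, put

$$k_d(z)=\pi z\,\frac{\mathrm d}{\mathrm dz}\big[J_{d/2}(z)Y_{d/2}(z)\big],\qquad H=|B|\Big(\frac R{4\pi}\Big)^d .$$

We show that every density $p$ with spectrum in $RB$ satisfies

$$p(y)=H\int k_d\Big(\frac{R|y-x|}2\Big)p(x)\,dx,\qquad |k_d|\le3.\tag{2}$$

The constant $H$ is exactly the largest value such a density can take. By comparison, the Fourier kernel of the ball reaches $2^dH$.

The idea is easiest to see in one dimension, where

$$Hk_1(R|x|/2)=\frac{\sin Rx}{\pi x}-\frac R\pi\cos Rx .$$

This is the Fourier kernel minus a term of mean zero. In high dimensions it is the undamped oscillation that carries the information. No observation falls near $y$, but the density of the distance $|X-y|$ has fine oscillations, from which $k_d$ recovers $p(y)/H$.

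Derivatives of a regular solution times an irregular one also appear as the pattern functions of quantum homodyne tomography (Leonhardt et al., 1996). We found $k_d$ through the radial Mellin transform, an idea that we recall from recent work on the Cohn–Elkies sphere-packing bound. The proofs below do not use that transform.

**Contribution.** For spherical spectra, we determine the pointwise minimax risk up to absolute constants for all $n$ and $d$, and exactly as both grow. We show that Fourier and Gaussian kernels lose an exponential factor. We also treat uniform error, regression, dependent data, and contaminated data, the last of which is raised as an open direction by Ho and Walker (2020). Finally, we find the order of the logarithm of the optimal sample size for cubic spectra and for a supersmooth class of order $\alpha\le 2$.

**Organization.** Section 2 studies the density estimator based on (2). Sections 3 and 4 cover regression and imperfect data. Section 5 treats cubic spectra and supersmooth densities. The longer proofs are in Section 6, and Section 7 discusses limitations.

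**Notation.** We write $|x|$ for the Euclidean norm, $|A|$ for volume, and $\nu=d/2$. The Fourier transform is $\widehat h(t)=\int e^{it^\top x}h(x)\,dx$, and the spectrum of $h$ is the support of $\widehat h$. Functions with integrable transform are taken to be continuous. We set $k_d(0)=0$. Constants $c,C$ are absolute unless stated otherwise, and $a\asymp b$ means $ca\le b\le Ca$.

## 2 Bessel density estimator

Let $X_1,\dots,X_n$ be i.i.d. with density $p$. We use three conditions on the tail of $\widehat p$.

**Definition 1.**

1. $\mathcal B_{d,R}$ is the class of densities with spectrum in $RB$.
2. $\mathcal C_{d,R}$ is the class of densities with spectrum in $[-R,R]^d$.
3. For $0<\alpha\le2$, $\mathcal S_{d,\alpha}$ is the class of densities with $|\widehat p(t)|\le2\exp(-\sum_j|t_j|^\alpha)$.

Up to scaling, the third condition is the upper-supersmoothness of Ho and Walker (2020), with the leading constant fixed at 2. Each class is convex and translation invariant, so it suffices to estimate $p(0)$. For a class $\mathcal P$, define its height and minimax risk by

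$$H(\mathcal P)=\sup_{p\in\mathcal P}p(0),\qquad \mathcal R_n(\mathcal P)=\inf_T\sup_{p\in\mathcal P}\mathbb E\big(T(X_1,\dots,X_n)-p(0)\big)^2 .$$

Without data the minimax risk is $H(\mathcal P)^2/4$, so the height is the natural unit of error.

It is classical that $H(\mathcal B_{d,R})=H$ (Siegel, 1935; Gorbachev, 2001). The value is attained by

$$p_*(x)=H\big(\mathbb E\cos U^\top x\big)^2,\qquad U\text{ uniform on }(R/2)B.$$

The class $\mathcal B_{d,R}$ is infinite dimensional. For example, it contains every location mixture of $p_*$. A linear change of variables extends our results for it to any known centred ellipsoid.

**Theorem 1 (Bessel integral theorem).** *Let $d\ge1$.*

*(a) For all $z>0$, $|k_d(z)|\le3$.*

*(b) If $h\in L_1(\mathbb R^d)$ has spectrum in $RB$, then for every $y$,*

$$h(y)=H\int k_d(R|y-x|/2)\,h(x)\,dx .$$

The proof is in Section 6.1. The theorem gives the *Bessel density estimator*

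$$\widehat p_{n,R}(x)=\frac Hn\sum_{i=1}^nk_d\Big(\frac{R|x-X_i|}2\Big).\tag{3}$$

### 2.1 Risk analysis with Bessel density estimator

For the exact constant we use a damped kernel. Given $0<\eta<1$, let

$$k_{d,\eta}(z)=\int_0^\infty k_d(ze^{s/d})\,w(s)\,ds,\qquad w(s)=\frac{1+\eta}{1-\eta}\Big(\frac{e^{-s/\eta}}\eta-\eta e^{-\eta s}\Big).$$

Write $\widehat p^{\,\eta}_{n,R}$ for the estimator (3) with $k_{d,\eta}$ in place of $k_d$.

**Theorem 2.** *(a) For all $n$, $d$ and $R$, the estimator (3) is unbiased on $\mathcal B_{d,R}$ and has variance at most $9H^2/n$. Moreover,*

$$\frac{H^2}{16n}\le\mathcal R_n(\mathcal B_{d,R})\le\frac{9H^2}n .$$

*(b) As $\min(n,d)\to\infty$,*

$$\mathcal R_n(\mathcal B_{d,R})=(2+o(1))\frac{H^2}n .$$

*For fixed $\eta$, the estimator $\widehat p^{\,\eta}_{n,R}$ is unbiased on $\mathcal B_{d,R}$, with maximal variance at most $(2(1+\eta)^4+o(1))H^2/n$ as $d\to\infty$.*

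The proof is in Section 6.2. Part (b) imposes no relation between $n$ and $d$. Part (a) says, for instance, that 3600 observations give root mean squared error at most $0.05H$ in every dimension.

The proof also gives an inequality of Nikolskii type. Let $N_d$ be the supremum of $\|h\|_\infty/(H\|h\|_1)$ over nonzero integrable $h$ with spectrum in $RB$.

**Corollary 1.** *For all $d$, $1\le N_d\le3$. Moreover, $N_d\to\pi/2$ as $d\to\infty$.*

In this normalization, Dai, Gorbachev and Tikhonov (2021) proved $1\le N_d\le(8/e)^{d/2+o(d)}$. These are the best earlier bounds known to us. We record the corollary as a by-product and do not claim priority for it.

### 2.2 Comparison with Fourier density estimator

The next result covers (1) with any radius, its spherical version, the usual flat-top kernels, and the Gaussian kernel with any bandwidth matrix.

**Proposition 1.** *There is an absolute $d_0$ such that the following holds for $d\ge d_0$. Let $K(x)=(2\pi)^{-d}\int G(t)e^{-it^\top x}dt$, where $G:\mathbb R^d\to[0,1]$ is deterministic, even and integrable. Under $p_*$,*

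$$\mathbb E\Big(\frac1n\sum_{i=1}^nK(X_i)-p_*(0)\Big)^2\ge H^2\min\Big\{\frac14,\frac{1.1^d}n\Big\}.$$

*Proof.* Take $R=1$. Let $\beta$ be the indicator of $B/2$ and $V=|B/2|=(2\pi)^dH$, so that $\widehat p_*=\beta*\beta/V$. We may assume that the absolute bias is below $H/2$. Then $\int G\widehat p_*\ge V/2$.

The function $\widehat p_*/V$ is the density of $U-U'$, where $U'$ is an independent copy of $U$, and $|U-U'|^2\to1/2$ in probability. Hence the shell $D=\{0.7\le|t|\le0.72\}$ satisfies $\int_DG\widehat p_*\ge V/4$ for large $d$.

The set $B/2\cap(B/2+t)$ lies in a ball of radius $\sqrt{1-|t|^2}/2$. Thus $\widehat p_*\le0.51^{d/2}$ on $D$, and

$$g:=\int_DG\ge\frac V4\,0.51^{-d/2}.$$

For $t\in D$ we have $|t+U|\le0.88$ whenever $t^\top U\le0$. Therefore $\int_{0.88B}G*\beta\ge gV/2$. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\mathbb EK(X)^2=\frac{\|G*\beta\|_2^2}{(2\pi)^{2d}V}\ge\frac{g^2}{4(2\pi)^{2d}1.76^d}\ge\frac{H^2}{64}\,0.8976^{-d}.$$

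Since $|\mathbb EK(X)|\le3H/2$ and $1/0.8976>1.1$, the variance of $K(X)$ exceeds $1.1^dH^2$ for large $d$. ∎

### 2.3 Uniform error and mode estimation

Estimating the density at all points simultaneously requires a sample size nearly linear in $d$.

**Theorem 3.** *For all $n$, $d$ and $R$,*

$$\sup_{p\in\mathcal B_{d,R}}\mathbb E\|\widehat p^{\,1/2}_{n,R}-p\|_\infty\le CH\sqrt{\frac{d\log(2nd)}n}.$$

*For every estimator, the corresponding supremum is at least $cH\min\{1,\sqrt{d/n}\}$.*

The proof is in Section 6.3. Consequently, if $\widehat x$ maximizes the estimator to within $H/\sqrt n$, then $\mathbb E[\max p-p(\widehat x)]$ satisfies the same upper bound with a larger $C$.

### 2.4 Confidence interval and choice of radius

By Theorem 1 and Hoeffding's inequality, the interval

$$\widehat p_{n,R}(x)\pm3H\sqrt{2\log(2/\delta)/n}$$

covers $p(x)$ with probability at least $1-\delta$ for all $p\in\mathcal B_{d,R}$.

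If only a lower bound $R_0\le R$ is known, form these intervals $I_j$ at radii $R_0e^{j/d}$ and error levels $\delta/((j+1)(j+2))$, for $j\ge0$. Choose a point of $\bigcap_{l\ge j}I_l$, for the least $j$ that makes this set nonempty.

Let $j_*=\lceil d\log(R/R_0)\rceil$. With probability at least $1-\delta$, every $I_l$ with $l\ge j_*$ contains $p(x)$. The chosen point then lies in $I_{j_*}$, so its error is at most $6eH\sqrt{2\log(2(j_*+2)^2/\delta)/n}$.

## 3 Nonparametric regression

Let $(X_i,Y_i)$ be i.i.d. with $|Y_i|\le1$, design density $p$ and regression function $m$. Following Ho and Walker (2020), we put the smoothness assumption on $p$ and $mp$. Define

$$\widehat a(x)=\frac Hn\sum_{i=1}^nY_i\,k_d(R|x-X_i|/2).$$

Let $\widehat m(x)$ be the ratio $\widehat a(x)/\widehat p_{n,R}(x)$ clipped to $[-1,1]$. If the denominator is not positive, set $\widehat m(x)=0$.

**Proposition 2.** *If $p$ and $mp$ have spectrum in $RB$ and $p(x)>0$, then*

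$$\mathbb E(\widehat m(x)-m(x))^2\le\frac{144H^2}{n\,p(x)^2}.$$

*Proof.* For either sign of $\widehat p=\widehat p_{n,R}(x)$, we have at the point $x$

$$p\,|\widehat m-m|\le|\widehat a-m\widehat p|+2|\widehat p-p|.$$

By Theorem 1, both $\widehat a-m\widehat p$ and $2(\widehat p-p)$ are centred and have variance at most $36H^2/n$. ∎

The assumptions hold in binary classification when both class densities belong to $\mathcal B_{d,R}$.

## 4 Contaminated and dependent data

**Proposition 3.** *Let $p\in\mathcal B_{d,R}$.*

*(a) Suppose that the data are i.i.d. from $(1-\gamma)p+\gamma\Gamma$, with $\Gamma$ an arbitrary distribution. Then (3) has root mean squared error at most $H(3n^{-1/2}+4\gamma)$. Every estimator has worst-case root mean squared error at least $H\max\{n^{-1/2}/4,\gamma/2\}$.*

*(b) Suppose that the data form a stationary Markov chain with marginal $p$. Assume that its $\tau$-step transition operator has norm at most $\rho<1$ on the centred functions in $L_2(p)$. Then (3) is unbiased, with variance at most $18\tau H^2/((1-\rho)n)$.*

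*Proof.* (a) The bias is at most $\gamma(3H+H)$ and the variance is at most $9H^2/n$. The first lower bound is Theorem 2(a).

For the second, take $p_0$ in the class with $p_0(0)$ arbitrarily small. The density $(1-\gamma)p_0+\gamma p_*$ is a contaminated version both of $p_0$ and of itself. The two target values differ by nearly $\gamma H$.

(b) The lag-$i$ covariance of the summands is at most $9H^2\rho^{\lfloor i/\tau\rfloor}$. Summing over lags gives the bound. ∎

## 5 Cubic spectra and supersmooth densities

Let $n^*(\mathcal P,\varepsilon)$ be the least $n$ for which $\mathcal R_n(\mathcal P)\le\varepsilon^2H(\mathcal P)^2$.

**Theorem 4.** *Let $d\ge1$, $0<\varepsilon\le1/32$ and $L=\log(1/\varepsilon)$. Then:*

*(a) $n^*(\mathcal B_{d,R},\varepsilon)\asymp\varepsilon^{-2}$;*

*(b) $\log n^*(\mathcal C_{d,R},\varepsilon)\asymp L+d^{1/4}L^{3/4}$;*

*(c) for $0<\alpha\le2$, $\log n^*(\mathcal S_{d,\alpha},\varepsilon)\asymp L+d$, with constants depending only on $\alpha$.*

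Part (a) follows from Theorem 2(a). The other parts are proved in Sections 6.4 and 6.5. We make three remarks.

First, the Fourier estimator is far from optimal even on the cube, where it is unbiased. At the product Fejér density, with characteristic function $\prod_j(1-|t_j|/R)_+$, Plancherel's theorem gives it variance $((5/3)^d-1)H(\mathcal C_{d,R})^2/n$ at the origin.

Second, by part (c), the nearly parametric rates for supersmooth densities conceal an exponential cost that no estimator avoids.

Third, the extrapolation step in part (b) comes from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2017), where bit-flip noise produces the exponent $1/3$. The exponent $1/4$ here arises from the double zeros of the Fejér density. The lower bound uses the moment-matching method of Lepski et al. (1999).

## 6 Proofs

By scaling, we take $R=1$ in Sections 6.1–6.3. We use the following classical facts, valid for $\nu=d/2$ and $z>0$.

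**(B1)** The Wronskian is $\pi z(J_\nu Y_\nu'-J_\nu'Y_\nu)=2$. For $z\le z_0:=\sqrt{\nu(\nu+2)}$, the functions $J_\nu,J_\nu',Y_\nu'$ are positive and $Y_\nu$ is negative (Watson, 1944, §15.3; DLMF, 10.21.3).

**(B2)** Nicholson's formula (DLMF, 10.9.30) states that

$$J_\nu^2(z)+Y_\nu^2(z)=\frac8{\pi^2}\int_0^\infty\!\!\int_0^\infty e^{-2z\sinh t\cosh s}\cosh(2\nu t)\,ds\,dt.$$

**(B3)** For $\operatorname{Re}a>0$ (Watson, 1944, §13.2),

$$\int_0^\infty e^{-ar}r^dJ_d(r)\,dr=\frac{2^d\Gamma(d+\frac12)}{\sqrt\pi}(1+a^2)^{-d-1/2}.$$

**(B4)** By Gradshteyn and Ryzhik (2007, §6.552),

$$\pi J_\nu(z)Y_\nu(z)=-2\int_1^\infty\frac{J_d(2\lambda z)}{\sqrt{\lambda^2-1}}\,d\lambda.$$

**(B5)** Put $\Phi(u)=\sqrt{u^2-1}-\arccos(1/u)$, so that $\Phi'(u)=\sqrt{1-u^{-2}}$. As $d\to\infty$, locally uniformly in $u>1$,

$$(J_\nu+iY_\nu)(\nu u)\sim\Big(\frac2{\pi\nu\sqrt{u^2-1}}\Big)^{1/2}e^{i(\nu\Phi(u)-\pi/4)}.$$

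The derivative $(J_\nu'+iY_\nu')(\nu u)$ is asymptotic to $i\Phi'(u)$ times the same expression. These are Debye's expansions (DLMF, §10.19(ii)).

### 6.1 Proof of Theorem 1

A dot denotes $z\,\mathrm d/\mathrm dz$. Set $P=\pi J_\nu Y_\nu$ and $Q=z^2-\nu^2$. Then $k_d=\dot P$, and Bessel's equation reads $\ddot y+Qy=0$.

(a) For $z\le z_0$, the products $J_\nu Y_\nu'$ and $J_\nu'Y_\nu$ have opposite signs. Hence $|k_d|\le2$ by (B1).

For larger $z$, write $J_\nu+iY_\nu=\sqrt{2M/\pi}\,e^{i\theta}$ with $M>0$. The Wronskian gives $\dot\theta=1/M$, so

$$P=M\sin2\theta,\qquad k_d=2\cos2\theta+\dot M\sin2\theta.$$

Bessel's equation becomes

$$2M\ddot M-\dot M^2+4QM^2=4.$$

By (B2), $M$ is a positive mixture of exponentials in $z$, and is therefore log-convex. In our notation this says $M(\ddot M-\dot M)\ge\dot M^2$. Substitution gives

$$\dot M^2+2M\dot M+4QM^2\le4.\tag{4}$$

For $z\ge z_0$ we have $Q\ge d$. Minimizing the left side of (4) over $M$ gives $\dot M^2(1-1/(4Q))\le4$. If $d\ge2$, it follows that

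$$k_d^2\le4+\dot M^2\le4+\frac{32}7<9.$$

If $d=1$, then $M=1/z$ and $k_1^2\le4+z_0^{-2}<9$. This proves (a).

Inequality (4) also gives $(4Q-1)M^2\le4$. Hence, for later use,

$$|P(z)|\le\sqrt2/z\qquad(z\ge d).\tag{5}$$

(b) By translation, take $y=0$. We first prove that

$$\int J_d(\lambda|x|)h(x)\,dx=c_d\lambda^{-d}h(0)\quad(\lambda\ge1),\qquad c_d=2^{d-1}d!\,|B|.\tag{6}$$

For $\operatorname{Re}a>0$, let $\Lambda(a)=\int_0^\infty e^{-ar}r^{d-1}J_d(r)\,dr$. Then $-\Lambda'$ is the function in (B3). Thus $\Lambda$ continues analytically to the unit disc, where its derivative is even. In that disc,

$$\Lambda(a)+\Lambda(-a)=2\Lambda(0).$$

Integrating (B3) over $a>0$ gives $\Lambda(0)=2^{d-1}\Gamma(d)$.

In polar coordinates, the Fourier transform of $e^{-a|x|}J_d(|x|)$ at $t$ is

$$\int_{S^{d-1}}\Lambda(a-it^\top\xi)\,d\xi.$$

Let $a\downarrow0$ and pair $\xi$ with $-\xi$. The transform converges to $|S^{d-1}|\Lambda(0)=c_d$, uniformly on compact subsets of $\{|t|<1\}$.

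For $\lambda>1$, the function $h(\cdot/\lambda)$ has spectrum in such a subset. Parseval's formula, the bound $|J_d|\le1$ and dominated convergence now give (6). The case $\lambda=1$ follows by continuity.

Next we combine (6) with (B4). Fubini's theorem applies because

$$\sup_{z>0}\int_1^\infty\frac{|J_d(2\lambda z)|}{\sqrt{\lambda^2-1}}\,d\lambda\le C+C\int_0^\infty\frac{|J_d(r)|}r\,dr<\infty.$$

For $s\ge1$ we obtain

$$\int P(s|x|/2)h(x)\,dx=-2c_db_d\,s^{-d}h(0),\qquad b_d=\int_1^\infty\frac{\lambda^{-d}\,d\lambda}{\sqrt{\lambda^2-1}}=\frac{\sqrt\pi\,\Gamma(d/2)}{2\Gamma((d+1)/2)}.$$

Part (a) allows us to take the right derivative at $s=1$ under the integral:

$$\int k_d(|x|/2)h(x)\,dx=2d\,c_db_d\,h(0).$$

The duplication formula and $|B|=\pi^{d/2}/\Gamma(d/2+1)$ give

$$2d\,c_db_d=4^d|B|\,\Gamma(d/2+1)^2=1/H.$$

This proves (b). Since $b_d\ge1/d$, we also have $c_dH\le1/2$. ∎

### 6.2 Proof of Theorem 2 and Corollary 1

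Theorem 1 gives the upper bound in part (a). The lower bound is a case of the following lemma.

**Lemma 1.** *Each class in Definition 1 satisfies $\mathcal R_n(\mathcal P)\ge H(\mathcal P)^2/(16n)$.*

*Proof.* Choose $p_1$ with $p_1(0)$ arbitrarily close to $H(\mathcal P)$, and a distant translate $p_0$ with $p_0(0)$ arbitrarily small. A sample from $tp_1+(1-t)p_0$ can be simulated from $n$ Bernoulli$(t)$ variables. The minimax squared error for a Bernoulli mean is $1/(4(1+\sqrt n)^2)\ge1/(16n)$. ∎

For part (b), note first that (B5) gives, locally uniformly in $u>1$,

$$k_d(\nu u)=2\sin(d\Phi(u))+o(1).\tag{7}$$

The Laplace transform of $w$ is

$$W(\zeta)=\frac{(1+\eta)^2\zeta}{(\zeta+\eta)(1+\eta\zeta)}.$$

In particular, $W(0)=0$ and $W(1)=1$. Put $A(u)=W(-i\sqrt{u^2-1})$. Then $|A|\le(1+\eta)^2$, and $A$ belongs to $C_0(1,\infty)$, the continuous functions vanishing at both ends. Expressions with an amplitude in $C_0(1,\infty)$ are understood to be zero for $u\le1$.

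**Lemma 2.** *Fix $\eta$. The kernel $k_{d,\eta}$ satisfies the identity in Theorem 1(b), and*

$$|k_{d,\eta}(z)|\le C_\eta\min\{1,d/z\},\qquad |\dot k_{d,\eta}(z)|\le C_\eta d.\tag{8}$$

*As $d\to\infty$, uniformly over all $u>0$,*

$$k_{d,\eta}(\nu u)=2\operatorname{Im}\big(A(u)e^{id\Phi(u)}\big)+o(1).\tag{9}$$

*Proof.* Theorem 1 at radius $e^{s/d}$ gives $H\int k_d(e^{s/d}|x|/2)h(x)\,dx=e^{-s}h(0)$ for $s\ge0$. The identity follows because $W(1)=1$.

We have $|k_{d,\eta}|\le3\|w\|_1$. For the other bounds in (8), use $\dot F(ze^{s/d})=d\,\partial_s[F(ze^{s/d})]$ and integrate by parts in $s$. Taking $F=P$ and using (5) gives the decay. Taking $F=k_d$ gives the derivative bound.

For (9), it suffices to consider sequences with $d\to\infty$ and $u_d\to u\in[0,\infty]$, passing to subsequences as needed.

If $u=\infty$, both $k_{d,\eta}(\nu u_d)$ and $A(u_d)$ tend to zero.

If $1<u<\infty$, then $d\Phi(u_de^{s/d})=d\Phi(u_d)+s\sqrt{u^2-1}+o(1)$ for each $s$. The claim follows from (7) and dominated convergence.

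Suppose that $u\le1$. As a product of two solutions of Bessel's equation, $P$ satisfies $\dddot P+4Q\dot P+4z^2P=0$. Therefore $\kappa_d(s)=k_d(\nu u_de^{s/d})$ satisfies

$$\kappa_d''+(u_d^2e^{2s/d}-1)\kappa_d=-u_d^2e^{2s/d}P(\nu u_de^{s/d}),\qquad s\in\mathbb R.$$

By (5) and $|\dot P|\le3$, we have $|P(\nu u_d)|\le2+3|\log(u_d/2)|$. The right side is thus bounded at $s=0$, and it varies by $o(1)$ on compact intervals.

Since $|\kappa_d|\le3$, a subsequence converges locally uniformly to a bounded solution on $\mathbb R$ of $\kappa''+(u^2-1)\kappa=\text{constant}$. For $u\le1$, every such solution is constant. Because $\int w=0$, we conclude that $k_{d,\eta}(\nu u_d)\to0$. The main term in (9) also tends to zero. ∎

The next lemma shows that a band-limited function is nearly orthogonal to the higher harmonics of the kernel.

**Lemma 3.** *Fix $a\in C_0(1,\infty)$ and an integer $j$ with $|j|\ge2$. As $d\to\infty$,*

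$$\int a(|x|/d)\,e^{ijd\Phi(|x|/d)}h(x)\,dx\to0,$$

*uniformly over $h$ with spectrum in $B$ and $\|h\|_1\le1$.*

*Proof.* By uniform approximation, we may assume that $a$ is smooth and compactly supported. Let $F(r)=a(r/d)e^{ijd\Phi(r/d)}$. Hankel inversion gives the absolutely convergent representation

$$F(r)=\int_0^\infty\widetilde F(\lambda)J_d(\lambda r)\lambda\,d\lambda,\qquad \widetilde F(\lambda)=\int_0^\infty F(r)J_d(\lambda r)r\,dr.$$

By Bessel's integral for $J_d$,

$$\widetilde F(\lambda)=\frac{d^2}{2\pi}\int_1^\infty\!\!\int_{-\pi}^{\pi}u\,a(u)\,e^{id(j\Phi(u)+\lambda u\sin\tau-\tau)}\,d\tau\,du.$$

Thus $|\widetilde F|=O(d^2)$ everywhere. At a critical point of the phase, $\lambda\cos\tau=1/u$ and $\lambda\sin\tau=-j\Phi'(u)$. These equations imply

$$\lambda^2=1+(j^2-1)(1-u^{-2}).$$

Hence there is $\lambda_0>1$ such that, for $0\le\lambda\le\lambda_0$, no critical point lies over the support of $a$. The integrand is periodic in $\tau$ and compactly supported in $u$. Repeated integration by parts therefore gives $\sup_{\lambda\le\lambda_0}|\widetilde F(\lambda)|=O(1/d)$.

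Since $|J_d|\le1$, the range $\lambda\le\lambda_0$ contributes $O(1/d)$ to $\int F(|x|)h(x)\,dx$. On the remaining range we use (6) and $c_d|h(0)|\le3c_dH\le3/2$. Its contribution is $O(d^2\int_{\lambda_0}^\infty\lambda^{1-d}d\lambda)=o(1)$. ∎

**Upper bound in Theorem 2(b).** With $u=|x|/d$, equation (9) gives

$$k_{d,\eta}(|x|/2)^2=2|A(u)|^2-2\operatorname{Re}\big(A(u)^2e^{2id\Phi(u)}\big)+o(1).$$

By Lemma 3, the expectation is at most $2(1+\eta)^4+o(1)$, uniformly over the class. Together with Lemma 2, this proves the assertions about $\widehat p^{\,\eta}_{n,R}$. Letting $\eta\downarrow0$ gives the minimax upper bound.

**Lower bound in Theorem 2(b).** Let $X\sim p_*$. For $z=|x|/2$ we have $\mathbb E\cos U^\top x=\Gamma(\nu+1)(2/z)^\nu J_\nu(z)$. Hence $|X|/d$ has density $f_*(u)=d\,J_\nu(\nu u)^2/u$. By (B5), locally uniformly in $u>1$,

$$f_*(u)=\omega(u)\big(1+\sin(d\Phi(u))\big)+o(1),\qquad \omega(u)=\frac2{\pi u\sqrt{u^2-1}}.$$

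Note that $\int_1^\infty\omega=1$.

Let $p_0$ be the density of $e^SX$, where $S$ is independent of $X$ and uniform on $[0,d^{-1/2}]$. Then $p_0\in\mathcal B_{d,1}$ and

$$p_0(0)=H\,\mathbb Ee^{-dS}\le H/\sqrt d.$$

Its scaled radius has density $f_0(u)=\mathbb E[e^{-S}f_*(ue^{-S})]$. Integration by parts in $S$ gives $\mathbb E\sin(d\Phi(ue^{-S}))=O(d^{-1/2})$. Thus $f_0\to\omega$ locally uniformly on $(1,\infty)$. By the Riemann–Lebesgue lemma, the masses of both $f_*$ and $f_0$ on any compact interval in $(1,\infty)$ converge to the mass of $\omega$ there.

Fix $0<\delta<1/3$ and consider $p_t=(1-t)p_0+tp_*$ for $t\in[\delta,2\delta]$. These densities are radial, so their Fisher information is

$$I_d(t)=\int\frac{(f_*-f_0)^2}{(1-t)f_0+tf_*}.$$

On a compact interval in $(1,\infty)$, the integrand is at most $\omega\sin^2(d\Phi)/(1-2\delta)+o(1)$. Outside that interval it is at most $(f_*+f_0)/\delta$. Enlarging the interval gives

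$$\limsup_{d\to\infty}\ \sup_{t\in[\delta,2\delta]}I_d(t)\le\frac1{2(1-2\delta)}.$$

The van Trees inequality (Gill and Levit, 1995), with the squared-cosine prior on $[\delta,2\delta]$, yields

$$\mathcal R_n(\mathcal B_{d,1})\ge\frac{(p_*(0)-p_0(0))^2}{n\sup_tI_d(t)+4\pi^2/\delta^2}.$$

Let $\min(n,d)\to\infty$, and then let $\delta\downarrow0$. This completes the proof of Theorem 2.

**Proof of Corollary 1.** The bounds $1\le N_d\le3$ follow from the choice $h=p_*$ and from Theorem 1. The radial expansions above give $\|p_*-p_0\|_1\to2/\pi$, while $(p_*(0)-p_0(0))/H\to1$. Hence $\liminf N_d\ge\pi/2$.

For the reverse inequality, a rescaled Fejér mean of $\frac\pi2\operatorname{sgn}(\sin\phi)$ gives a trigonometric polynomial

$$T(\phi)=2\sin\phi+\sum_{j=2}^Nt_j\sin j\phi,\qquad \|T\|_\infty\le\frac\pi2+\eta.$$

For $\|h\|_1\le1$, Lemmas 2 and 3 give, with $u=|x|/d$,

$$\frac{h(0)}H=\int|A(u)|\,T\big(d\Phi(u)+\arg A(u)\big)h(x)\,dx+o(1).$$

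Thus $\limsup N_d\le(1+\eta)^2(\pi/2+\eta)$ for every $\eta\in(0,1)$. ∎

### 6.3 Proof of Theorem 3

**Upper bound.** Let $\ell=k_{d,1/2}$. By (8), there is a bounded step function $\ell_0$, vanishing outside $[1/n,nd)$ and having $N\le C(nd)^3$ jumps, such that

$$|\ell-\ell_0|\le C/n+C\,\mathbf 1_{[0,1/n)}.$$

The vector $(\ell_0(|x-X_i|/2))_{i\le n}$ is determined by $nN$ affine inequalities in $(x,|x|^2)\in\mathbb R^{d+1}$. By Sauer's lemma, it takes at most $(nN+1)^{d+2}$ values as $x$ varies.

Symmetrization and the maximal inequality for Rademacher sums bound the expected supremum of the corresponding centred empirical average by $C\sqrt{d\log(2nd)/n}$. The same argument applies to $\mathbf 1_{[0,1/n)}$. Finally,

$$\mathbb P(|X-x|<2/n)\le H|B|(2/n)^d\le1/n.$$

The estimator is unbiased by Lemma 2, so the upper bound follows.

**Lower bound.** Put $\sigma^2=\mathbb EU_1^2$ and $\delta=1/(4\sigma\sqrt{\max(n,d)})$. Consider $p_\theta=p_*(\cdot-\theta)$ for $\theta\in\{-\delta,\delta\}^d$.

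If $\theta$ and $\theta'$ differ in one coordinate, Plancherel's theorem gives

$$\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\le\mathbb E|e^{2i\delta U_1}-1|^2\le\frac1{4n}.$$

The two sample distributions are therefore within $1/2$ in total variation. By Assouad's lemma, every estimator of $\theta$ makes at least $d/4$ coordinate errors in expectation for some $\theta$. Its expected Euclidean error is then at least $\delta\sqrt d/2$.

For distinct $\theta,\theta'$, let $s=|\theta-\theta'|\le1/(2\sigma)$. Choose an integer $N$ with $1/2\le N\sigma s\le1$. Since $\mathbb EU_1^4\le3\sigma^4$, Taylor's inequality gives

$$0\le\mathbb E\cos(NsU_1)\le1-3/32.$$

Thus $p_*$ drops by at least $3H/32$ over $N$ steps from the origin in the direction $\theta-\theta'$, each of length $s$. Consequently,

$$\|p_\theta-p_{\theta'}\|_\infty\ge\frac{3H}{32N}\ge\frac{3H\sigma s}{32}.$$

Rounding a density estimator to the nearest $p_\theta$ now gives the lower bound $cH\sigma\delta\sqrt d$, as required. ∎

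### 6.4 Proof of Theorem 4(b)

Take $R=2\pi$. Fix an even real Schwartz function $\chi$ with $\widehat\chi=1$ on $[-2\pi,2\pi]$.

For $p\in\mathcal C_{d,2\pi}$ we have $p=p*\chi^{\otimes d}$. Every section $q$ of $p$ along a coordinate line is therefore nonnegative and integrable, and its spectrum lies in $[-2\pi,2\pi]$. Poisson summation gives

$$\sum_{k\in\mathbb Z}q(y+k)=\int q\qquad\text{for every }y.$$

Applying this coordinate by coordinate gives $\sum_{k\in\mathbb Z^d}p(k)=1$. The height of the class is thus 1, attained by $q_0^{\otimes d}$, where $q_0(x)=\sin^2(\pi x)/(\pi x)^2$.

**Upper bound.** For a section $q$, put

$$\psi(y)=\int q-q(y)=\sum_{k\ne0}q(y+k)\ge0.$$

Bernstein's inequality gives $\|\psi''\|_\infty\le4\pi^2\int q$. Hence

$$\psi(y)\le\psi(y)+\psi(-y)\le2\psi(0)+4\pi^2y^2\int q.$$

For $0<b\le1$, let $\chi_b=b^{-1}\chi(\cdot/b)$ and $\kappa=\sum_{k\ne0}\chi_b(\cdot-k)$. Then $\int\kappa q=\psi(0)$. Since $\sum_k|\chi_b(x-k)|\le C/b$, there is an absolute $C_0\ge2$ such that

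$$\int\kappa^2q\le\frac Cb\int|\chi_b|\psi\le\frac{C_0}b\psi(0)+C_0b\int q.$$

Fix $a\ge C_0$ and set $b=C_0/a$. If $\operatorname{Re}\zeta=a$, then $\operatorname{Re}(1/\zeta)=a/|\zeta|^2$, and

$$\int\Big|1-\frac\kappa\zeta\Big|^2q\le\Big(1+\frac{C_0b}{|\zeta|^2}\Big)\int q-\frac a{|\zeta|^2}\psi(0)\le\Big(1+\frac{C_0^2}{a^3}\Big)\int q.$$

Apply these relations one coordinate at a time. The statistic

$$F_n(\zeta)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\Big(1-\frac{\kappa(X_{ij})}\zeta\Big)$$

then has variance at most $n^{-1}\exp(C_0^2d/a^3)$ on the line $\operatorname{Re}\zeta=a$. Its mean is

$$F(\zeta)=\sum_{k\in\mathbb Z^d}p(k)(1-1/\zeta)^{\#\{j:k_j\ne0\}}.$$

The function $F$ is analytic and bounded by 1 on $\operatorname{Re}\zeta\ge1/2$, and $F(1)=p(0)$. For $\tau>0$, Cauchy's formula gives

$$p(0)=\frac1{2\pi i}\Big(\int_{\operatorname{Re}\zeta=a}-\int_{\operatorname{Re}\zeta=1/2}\Big)F(\zeta)\frac{e^{\tau(\zeta-1)}}{\zeta(\zeta-1)}\,d\zeta.$$

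Our estimator drops the second integral, replaces $F$ by $F_n$ in the first, and takes the real part. By Minkowski's inequality, its root mean squared error is at most

$$e^{-\tau/2}+n^{-1/2}\exp(\tau a+C_0^2d/a^3).$$

Take $\tau=2\log(2/\varepsilon)$ and $a=C_0+(d/\tau)^{1/4}$. The error is at most $\varepsilon$ once $\log n\ge C(L+d^{1/4}L^{3/4})$.

**Lower bound.** We use Le Cam's two-point inequality: for $p,p'\in\mathcal P$,

$$\mathcal R_n(\mathcal P)\ge\tfrac14(p(0)-p'(0))^2\big(1-\tfrac n2\|p-p'\|_1\big).\tag{10}$$

Let $q_1=q_0(\cdot-1)$ and $q_s=(1-s)q_0+sq_1$, so that $q_s^{\otimes d}(0)=(1-s)^d$. Since $q_0/q_1=(x-1)^2/x^2$, splitting the integral at $|x-1|=1$ shows that, for $0<\sigma\le1/2$,

$$I:=\int\frac{(q_1-q_0)^2}{q_\sigma}\le C+\int_{-1}^1\frac{dy}{\sigma+y^2/8}\le\frac{C_1}{\sqrt\sigma},$$

with $C_1\ge1$. Set

$$c_1=\frac1{24eC_1},\qquad \sigma=c_1\sqrt{L/d},\qquad k=\Big\lfloor\frac{\sqrt{Ld\sigma}}6\Big\rfloor.$$

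Lemma 1 gives $\log n^*\ge L$, which suffices when $L>c_1^2d/4$. Otherwise $2L/d\le\sigma\le1/2$.

We claim that no polynomial $T$ of degree at most $k$ approximates $(1-s)^d$ to within $2\varepsilon$ on $[0,\sigma]$. Such a polynomial would satisfy $|T|\le3\varepsilon$ on $[L/d,\sigma]$. Chebyshev's extremal inequality would then give

$$1-2\varepsilon\le T(0)\le3\varepsilon\exp\Big(k\sqrt{\frac{8L}{d\sigma}}\Big)\le3\sqrt\varepsilon,$$

which is false for $\varepsilon\le1/32$.

By duality, there are probability measures $\mu,\mu'$ on $[0,\sigma]$ with equal moments through order $k$ whose integrals of $(1-s)^d$ differ by at least $4\varepsilon$. Let $p,p'$ be the corresponding mixtures of $q_s^{\otimes d}$. Since $\int q_sq_{s'}/q_\sigma=1+(s-\sigma)(s'-\sigma)I$, the Cauchy–Schwarz inequality gives

$$\|p-p'\|_1^2\le\sum_{j>k}\binom djI^j\Big(\int(s-\sigma)^j\,d(\mu-\mu')\Big)^2\le\sum_{j>k}\frac{(C_1d\sigma^{3/2})^j}{j!}\le4^{-k}.$$

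The last step uses $k+1\ge4eC_1d\sigma^{3/2}$. By (10), $n^*>2^k$. Together with $\log n^*\ge L$, this proves the lower bound. ∎

### 6.5 Proof of Theorem 4(c)

Constants in this proof may depend on $\alpha$. Let $f$ be the stable density with $\widehat f(t)=e^{-|t|^\alpha}$, and put $H_0=f(0)^d$. Then $H_0\le H(\mathcal S_{d,\alpha})\le2H_0$.

**Upper bound.** Invert the empirical characteristic function over $\{\sum_j|t_j|^\alpha\le\tau\}$. The bias is at most $2e^{-\tau/2}2^{d/\alpha}H_0$, and each summand is bounded by $e^\tau H_0$. Taking $\tau=C(d+L)$ gives the upper bound.

**Lower bound.** Put $g=\frac12[f(\cdot+1)+f(\cdot-1)]-f$. Then

$$\int g=0,\qquad \widehat g(t)=(\cos t-1)\widehat f(t),\qquad g(0)=-bf(0)\quad\text{with }0<b<1.$$

There are $C_2\ge4$ and a location mixture $f_1$ of $f$ such that $g^2/f\le C_2f_1$. For $\alpha<2$ we can take $f_1=f$, because $f(x)\asymp(1+|x|)^{-1-\alpha}$. For $\alpha=2$ we use $f(x\pm1)^2/f(x)=e^{1/2}f(x\pm2)$.

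Let $Z\sim N(0,1/(2C_2d))$, so that $\mathbb Ee^{C_2dZ^2/2}=\sqrt2$. Define

$$h=\mathbb E\big[e^{ibdZ}(f+iZg)^{\otimes d}\big].$$

By symmetry $h$ is real, and $\int h=\mathbb Ee^{ibdZ}>0$. We need four further properties.

First, $|f+iZg|\le f+C_2Z^2f_1/2$. Hence $|h|\le\sqrt2\,p_0$ for a density $p_0$ that is a location mixture of $f^{\otimes d}$.

Second,

$$|\widehat h|\le\widehat f^{\otimes d}\,\mathbb E(1+4Z^2)^{d/2}\le\sqrt2\,\widehat f^{\otimes d}.$$

Third, $h(0)=H_0\,\mathbb E[(e^{ibZ}(1-ibZ))^d]$. Since $|e^{iy}(1-iy)-1|\le y^2/2$ for real $y$, we get $h(0)\ge(2-\sqrt2)H_0$.

Fourth, for complex $\zeta$, the Cauchy–Schwarz inequality gives $\|f+\zeta g\|_1^2\le1+C_2|\zeta|^2$. Shift the contour of the Gaussian integral defining $h$ from $\mathbb R$ to $\mathbb R+is$. With $s=b/(3C_2)$, this gives

$$\|h\|_1\le\sqrt2\exp\big(-bds+\tfrac32C_2ds^2\big)=\sqrt2\exp\Big(-\frac{b^2d}{6C_2}\Big).$$

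By the first two properties, $p_0$ and

$$p_1=\frac{p_0+h/2}{1+\frac12\int h}$$

both belong to $\mathcal S_{d,\alpha}$. By the last two, $\|p_1-p_0\|_1\le\|h\|_1\le\sqrt2e^{-cd}$, and for large $d$,

$$p_1(0)-p_0(0)\ge H_0/4\ge H(\mathcal S_{d,\alpha})/8.$$

Inequality (10) gives $n^*\ge e^{c'd}$ for large $d$. Lemma 1 gives $\log n^*\ge L$, which also covers the remaining bounded range of $d$. ∎

## 7 Discussion

For spherically band-limited densities, the exponential cost of pointwise smoothing comes from the choice of kernel. Replacing the Fourier integral theorem by (2) preserves unbiasedness and linearity, and makes the error relative to $H$ independent of the dimension. Theorem 4 shows that no estimator achieves this for cubic spectra or for the supersmooth classes considered here.

The results have two main limitations. First, error is measured on the scale $H$. A density in high dimensions can be much smaller than $H$ at its typical sample points, and we obtain no useful relative error there. We also make no claim about integrated losses.

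Second, the shape of the ellipsoid must be known, although its radius can be selected as in Section 2.4. The spectral assumption itself is stable: for any density $p$ and any $q\in\mathcal B_{d,R}$, the bias of (3) is at most $|p(x)-q(x)|+3H\|p-q\|_1$.

Three questions remain open: whether an unknown ellipsoid can be learned with polynomially many observations, whether the estimator can be maximized efficiently, and which other convex spectra admit a dimension-free integral theorem.

## References

Agarwal, R. and Agarwal, A. (2026). Taking band-limited maximum likelihood to high dimensions: linear memory, the parametric rate, and a self-tuning cut-off. arXiv:2611.19011.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Chacón, J. E., Montanero, J. and Nogales, A. G. (2007). A note on kernel density estimation at a parametric rate. *J. Nonparametr. Stat.* 19.

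Dai, F., Gorbachev, D. and Tikhonov, S. (2021). Estimates of the asymptotic Nikolskii constants for spherical polynomials. *J. Complexity* 65.

Davis, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* 5.

De, A., O'Donnell, R. and Servedio, R. A. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 10.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gorbachev, D. V. (2001). An extremal problem for periodic functions with supports in the ball. *Math. Notes* 69.

Gradshteyn, I. S. and Ryzhik, I. M. (2007). *Table of Integrals, Series, and Products*, 7th ed. Academic Press.

Ho, N. and Walker, S. G. (2020). Multivariate smoothing via the Fourier integral theorem and Fourier kernel. arXiv:2012.14482.

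Ho, N. and Walker, S. G. (2021). On integral theorems and their statistical properties. arXiv:2107.10947.

Ibragimov, I. A. and Khasminskii, R. Z. (1982). Estimation of distribution density belonging to a class of entire functions. *Theory Probab. Appl.* 27.

Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.* 16.

Leonhardt, U., Munroe, M., Kiss, T., Richter, T. and Raymer, M. G. (1996). Sampling of photon statistics and density matrix using homodyne detection. *Opt. Commun.* 127.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

McDonald, D. J. (2017). Minimax density estimation for growing dimension. arXiv:1702.08895.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *Proc. FOCS*.

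Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Siegel, C. L. (1935). Über Gitterpunkte in convexen Körpern und ein damit zusammenhängendes Extremalproblem. *Acta Math.* 65.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
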